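# On the value function constraint qualification in bilevel programming with a fixed lower level feasible set

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Bilevel programming, partial calmness, value function, error bound, weak sharp minimum.

**Abstract.** Henrion and Surowiec showed that the value function constraint qualification (VFCQ), a sufficient condition for partial calmness, fails in a typical class of convex bilevel programs. We determine exactly when it holds. Suppose that the lower level objective is continuously differentiable and that the lower level feasible set is closed and fixed. Then VFCQ holds if and only if the graph of the solution mapping is locally a Cartesian product and the optimality gap grows linearly in each variable separately. We go further for convex lower level problems with $C^2$ data, a Slater point, a bounded solution set at the reference parameter and no upper level constraints. Here every local error bound for the gap of order greater than $1/2$ already implies VFCQ. In the same setting we characterize VFCQ without reference to the value function, and we identify what separates it from calmness of the perturbed generalized equation.

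## 1 Introduction

Bilevel programs whose lower level feasible set does not depend on the upper level decision have the form

$$\min\{F(x,y)\mid x\in\Omega,\ y\in S(x)\},\qquad S(x):=\arg\min_y\{f(x,y)\mid y\in C\}. \tag{1}$$

Throughout, $\Omega\subseteq\mathbb R^n$ and $C\subseteq\mathbb R^m$ are closed and $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is continuously differentiable. We introduce the value function and the *optimality gap*

$$\varphi(x):=\inf\{f(x,y)\mid y\in C\},\qquad \psi(x,y):=f(x,y)-\varphi(x).$$

The feasible set of (1) is the closed set $G:=\{(x,y)\in\Omega\times C\mid\psi(x,y)=0\}$.

Two routes to optimality conditions for (1) are in common use. One relies on *partial calmness* [15], that is, on local exactness of $\psi$ as a penalty term. The other, available for convex lower level problems, relies on *calmness* of a perturbation $M$ of the generalized equation describing $S$. In order to compare them, Henrion and Surowiec [6] introduced VFCQ, a linear error bound for $\psi$ which guarantees partial calmness for all locally Lipschitz objectives. Their main theorem states that $M$ is calm while VFCQ fails if four assumptions are met: linear independence of the active gradients, the strong second order sufficient condition, fewer than $m$ active constraints, and $\nabla_yf\ne0$.

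Other work in this area provides sufficient conditions and counterexamples. Conditions for uniformly weak sharp minima, which imply VFCQ, are given in [14], [12] and [13], and for a multiobjective version of VFCQ in [9]. The note [13] also shows that linearity of the lower level problem in $y$ does not ensure partial calmness. For strongly monotone variational inequalities, square root error bounds for the gap function appear in [16], and linear ones under geometric stability in [11] and [7]. For $n=1$, partial calmness is generic for a different reformulation which includes lower level stationarity conditions [8]. We are not aware of a description of the problems which satisfy VFCQ.

The purpose of this paper is to give such a description. Theorem 3.2 needs neither convexity nor a constraint qualification. It shows that VFCQ forces $G$ to be locally a Cartesian product, and that this property, together with two growth conditions, is also sufficient. Thus, under VFCQ, the upper level variable can decide whether the lower level has solutions near the reference point, but it cannot move them.

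Our main result, Theorem 3.8, concerns the convex $C^2$ setting of [6], with $\Omega=\mathbb R^n$, a Slater point and a bounded solution set at the reference parameter. It shows that VFCQ is equivalent to each of the following:

- an error bound of some order greater than $1/2$;
- partial calmness for all objectives with Hölder continuous gradient of a fixed exponent less than one;
- calmness of $M$, together with the product structure and a weak sharp minimum at the reference parameter;
- an explicit condition on $f$ and the constraint functions.

The failure of VFCQ in [6] is a special case, and under the assumptions made there the failure extends to every order greater than $1/2$.

## 2 Basic Concepts and Notation

Norms are Euclidean, $\mathbb B(z,r)$ is a closed ball and $d(z,D)$ is the distance to a set $D$. We write $T_D(z)$ for the contingent cone and $\hat N_D(z)$ for its polar, or $N_D(z)$ if $D$ is convex. Points are denoted by $z=(x,y)$, $z'=(x',y')$, and so on. We fix $\bar z=(\bar x,\bar y)\in G$ and put

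$$A:=\{x\mid(x,\bar y)\in G\},\qquad B:=S(\bar x).$$

Two sets *coincide near* a point if they have the same intersection with some neighborhood of it. If the point belongs to them, their distance functions also agree near it.

**Definition 2.1.** An **error bound of order** $\gamma>0$ holds at $\bar z$ if there is $\kappa>0$ such that

$$d(z,G)\le\kappa\,\psi(z)^\gamma\qquad\text{for all }z\in\Omega\times C\text{ near }\bar z. \tag{2}$$

The case $\gamma=1$ is called **VFCQ**.

This agrees with [6, Def. 3.7], where VFCQ is expressed as calmness of the level set mapping of $\psi$.

**Definition 2.2.** Problem (1) is **partially calm** at a local solution $\bar z$ if $\bar z$ is a local minimizer of $F+L\psi$ on $\Omega\times C$ for some $L>0$. The lower level problem has a **uniformly weak sharp minimum** at $\bar z$ if there is $\alpha>0$ with $\psi(x,y)\ge\alpha\,d(y,S(x))$ for all $(x,y)\in\Omega\times C$ near $\bar z$.

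The convex setting is described by two hypotheses:

**(H1)** $\Omega=\mathbb R^n$ and $C=\{y\mid g_i(y)\le0\ (i=1,\dots,p)\}$. The functions $f,g_i$ are twice continuously differentiable and convex in $y$, and there is $y^*$ with $g_i(y^*)<0$ for all $i$.

**(H2)** $S(\bar x)$ is bounded.

Assume (H1) for the remainder of this section. The perturbation mapping

$$M(v):=\{(x,y)\mid v\in\nabla_yf(x,y)+N_C(y)\}$$

satisfies $M(0)=G$. It is **calm** at $(0,\bar z)$ if, for some $\kappa>0$, one has $d(z,G)\le\kappa\|v\|$ whenever $v$ is small and $z\in M(v)$ is near $\bar z$. With $I(y):=\{i\mid g_i(y)=0\}$, the critical cone at $z\in G$ is

$$\mathcal K(z):=\{d\mid\langle\nabla_yf(z),d\rangle\le0,\ \langle\nabla g_i(y),d\rangle\le0\ (i\in I(y))\}.$$

Let $\Lambda\ne\emptyset$ be the set of lower level Lagrange multipliers at $\bar z$. Let $I_+$ consist of the indices $i$ with $\lambda_i>0$ for some $\lambda\in\Lambda$, and put $I_0:=I(\bar y)\setminus I_+$. By convexity of $\Lambda$ we may fix $\bar\lambda\in\Lambda$ with support $I_+$. Define

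$$V:=\{d\mid\langle\nabla g_i(\bar y),d\rangle=0\ (i\in I_+)\},\qquad V_-:=\{d\in V\mid\langle\nabla g_i(\bar y),d\rangle<0\ (i\in I_0)\}.$$

Denote by $P$ the orthogonal projector onto $V$, and by $H$ the $m\times n$ Jacobian of $\nabla_yf(\cdot,\bar y)$ at $\bar x$. Finally, put

$$e(x):=P\nabla_yf(x,\bar y),\qquad A^*:=\{x\mid e(x)=0\},\qquad B^*:=\{y\in\bar y+V\mid g_i(y)\le0\ (i\notin I_+)\}.$$

Since $\nabla_yf(\bar z)=-\sum_i\bar\lambda_i\nabla g_i(\bar y)$ is orthogonal to $V$, we have $e(\bar x)=0$. The Jacobian of $e$ at $\bar x$ is $PH$.

**Lemma 2.3.** *Under (H1) the following statements hold.*

1. *$V_-$ is nonempty and open in $V$. If $d\in V_-$ and $\tau>0$ is small, then $g_i(\bar y+\tau d)<0$ for all $i\notin I_+$. In particular, $\bar y$ is a limit of interior points of $B^*$ relative to $\bar y+V$.*
2. *For all $y\in C$,*
$$\psi(\bar x,y)\ge\sum_{i\in I_+}\bar\lambda_i|\langle\nabla g_i(\bar y),y-\bar y\rangle|\ge\sum_{i\in I_+}\bar\lambda_i|g_i(y)|. \tag{3}$$
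*Hence $B\subseteq B^*$, and $g_i=0$ on $B$ for $i\in I_+$.*
3. *$(x,\bar y)\in M(e(x))$ for all $x$ near $\bar x$.*

*Proof.* If $V_-$ were empty, Motzkin's theorem of the alternative would give $\sum_{i\in I(\bar y)}\mu_i\nabla g_i(\bar y)=0$ with $(\mu_i)_{i\in I_0}$ nonnegative and nonzero. Then $\bar\lambda+t\mu\in\Lambda$ for small $t>0$, contrary to the definition of $I_+$. The rest of 1. is immediate.

Statement 2. follows from $\psi(\bar x,y)\ge\langle\nabla_yf(\bar z),y-\bar y\rangle$ and from $\langle\nabla g_i(\bar y),y-\bar y\rangle\le g_i(y)\le0$ for $i\in I_+$.

For 3., note that $e(x)-\nabla_yf(x,\bar y)$ belongs to $V^\perp=\operatorname{span}\{\nabla g_i(\bar y)\}_{i\in I_+}$ and tends to $\sum_i\bar\lambda_i\nabla g_i(\bar y)$ as $x\to\bar x$. For $x$ near $\bar x$ it is therefore a combination of these gradients with positive coefficients, and so lies in $N_C(\bar y)$. □

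## 3 A characterization of the value function constraint qualification

### 3.1 The product structure of the feasible set

In this subsection only the assumptions made after (1) are in force. Comparing solutions by means of the difference of two objectives is a standard device of perturbation analysis (see [3, Sect. 4.4]). We use it in both variables.

**Lemma 3.1.** *For each $\varepsilon>0$ there are balls $X$ and $Y$ around $\bar x$ and $\bar y$ such that, for $x,x'\in X$ and $y,y'\in Y$,*

$$|f(x,y)-f(x,y')-f(x',y)+f(x',y')|\le\varepsilon\min\{\|x-x'\|,\|y-y'\|\}. \tag{4}$$

*Proof.* Choose the balls so that $\nabla f$ varies by at most $\varepsilon$ on $X\times Y$. Then apply the mean value theorem to $f(\cdot,y)-f(\cdot,y')$ and to $f(x,\cdot)-f(x',\cdot)$. □

**Theorem 3.2.** *VFCQ holds at $\bar z$ if and only if the following three conditions are satisfied:*

*(a) $G$ coincides with $A\times B$ near $\bar z$.*

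*(b) There is $\beta>0$ such that $\psi(\bar x,y)\ge\beta\,d(y,B)$ for all $y\in C$ near $\bar y$.*

*(c) There is $\beta>0$ such that $\psi(x,\bar y)\ge\beta\,d(x,A)$ for all $x\in\Omega$ near $\bar x$.*

*Proof.* Let (2) hold with $\gamma=1$. Choose $\varepsilon$ with $2\varepsilon\kappa<1$, and balls $X,Y$ on whose product (2) and (4) are valid. For any three points $z,z',z''\in G\cap(X\times Y)$ we have

$$\begin{aligned}
\psi(x,y')&=f(x,y')-f(x,y)\\
&\le f(x'',y')-f(x'',y)+\varepsilon\|x-x''\|\\
&\le f(x'',y')-f(x'',y'')+\varepsilon\|x-x''\|\\
&\le f(x',y')-f(x',y'')+\varepsilon\|y'-y''\|+\varepsilon\|x-x''\|\\
&\le2\varepsilon\|(x,y')-z''\|.
\end{aligned}$$

The first, third and fifth lines use that $z$, $z''$ and $z'$, respectively, belong to $G$. The other two lines use (4).

If $z,z'$ are close enough to $\bar z$, the infimum of $\|(x,y')-z''\|$ over these $z''$ equals $d((x,y'),G)$. Consequently,

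$$\psi(x,y')\le2\varepsilon\,d((x,y'),G)\le2\varepsilon\kappa\,\psi(x,y').$$

As $\psi(x,y')$ is finite, it vanishes. We have shown that $(x,y')\in G$ whenever $(x,y),(x',y')\in G$ are near $\bar z$. Applying this with one of the two points equal to $\bar z$ yields $G\subseteq A\times B$ near $\bar z$. Applying it to points $(x,\bar y)$ and $(\bar x,y)$ yields the reverse inclusion. This proves (a), and hence

$$d(z,G)^2=d(x,A)^2+d(y,B)^2\qquad\text{for }z\text{ near }\bar z. \tag{5}$$

Now (b) and (c) are special cases of (2).

Conversely, let (a), (b), (c) hold with a common $\beta$, and take $\varepsilon=\beta/2$ in (4). Given $z\in\Omega\times C$ near $\bar z$, let $a\in A$ and $b\in B$ be nearest points to $x$ and $y$. Then (4) gives

$$f(x,y)-f(x,b)\ge\psi(\bar x,y)-\varepsilon\|y-b\|.$$

Since $f(a,b)=f(a,\bar y)$ by (a), it also gives $f(x,b)-f(x,\bar y)\ge-\varepsilon\|x-a\|$. Adding both inequalities, we arrive at

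$$\psi(x,y)\ge\psi(x,\bar y)+\psi(\bar x,y)-\varepsilon(\|x-a\|+\|y-b\|)\ge\tfrac\beta2(\|x-a\|+\|y-b\|).$$

In view of (5), this is VFCQ. □

Condition (b) says that the single problem with $x=\bar x$ has a local weak sharp minimum in the sense of [5]. Uniformity of this property in $x$ turns out to mean that the solution set does not move.

**Corollary 3.3.** *Let $\varphi$ be continuous at $\bar x$. The lower level problem has a uniformly weak sharp minimum at $\bar z$ if and only if (b) holds and $G$ coincides with $\Omega\times B$ near $\bar z$.*

*Proof.* A uniformly weak sharp minimum implies VFCQ, because $d(z,G)\le d(y,S(x))$. It also implies $d(\bar y,S(x))\to0$ as $x\to\bar x$ in $\Omega$, so (a) shows that $A$ and $\Omega$ coincide near $\bar x$. Conversely, the stated conditions imply (a), (b) and (c). They also give $d(y,S(x))=d(z,G)$ for $z\in\Omega\times C$ near $\bar z$. □

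### 3.2 Error bounds of order greater than 1/2

In this and the next subsection we assume (H1) and (H2). Our goal is to derive (a), (b) and (c) from a Hölder error bound. We begin with three quadratic upper estimates for $\psi$.

**Lemma 3.4.** *There are $R,\ell>0$ and a ball $X$ around $\bar x$ such that $\emptyset\ne S(x)\subseteq\mathbb B(\bar y,R)$ for $x\in X$ and*

$$\psi(x,y')\le\ell\|z-z'\|^2,\qquad\psi\big(\tfrac{z+z'}2\big)\le\ell\|z-z'\|^2\qquad\forall z,z'\in G\cap(X\times\mathbb R^m). \tag{6}$$

*Moreover, for $z\in G$ and $d\in\mathcal K(z)$ there are points $y_t\in C$ such that, as $t\downarrow0$,*

$$y_t=y+td+O(t^2),\qquad\psi(x,y_t)=O(t^2). \tag{7}$$

*Proof.* Choose $R$ such that $B$ lies in the interior of $\mathbb B(\bar y,R)$. On the compact set $\{y\in C\mid\|y-\bar y\|=R\}$ we have $f(x,y)>f(x,\bar y)$ for $x=\bar x$, and hence for all $x$ in a ball $X$. By convexity the same inequality holds for all $y\in C$ outside $\mathbb B(\bar y,R)$. This proves the first assertion.

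For $z,z'$ as in (6) we have $\psi(x',y)\ge0$, and so

$$\psi(x,y')\le f(x,y')-f(x,y)+f(x',y)-f(x',y')\le\ell\|x-x'\|\|y-y'\|$$

by boundedness of the second derivatives on $X\times\mathbb B(\bar y,R)$. Next, take $w\in S((x+x')/2)$ and consider $h(\tilde x,\tilde y):=f(\tilde x,\tilde y)-f(\tilde x,w)$. This function is nonpositive at $z$ and $z'$, and it equals $\psi$ at their midpoint. Its second derivatives are bounded on $X\times\mathbb B(\bar y,R)$ independently of $w$. This yields the second inequality in (6).

Finally, if $d\in\mathcal K(z)$, then $g_i(y+td)\le ct^2$ for some $c>0$, all $i$ and small $t$. Let $\sigma>0$ satisfy $g_i(y^*)\le-\sigma$ for all $i$, and put $s:=ct^2/\sigma$. Then $y_t:=(1-s)(y+td)+sy^*$ belongs to $C$, and Taylor's formula gives (7). □

The equivalence of 1. and 2. in the next lemma is a local form of known relations between Abadie's constraint qualification and error bounds for differentiable convex inequalities ([10], [4]). We give a proof because statement 3. and inequality (8) are needed later. Let $\pi$ be the projection onto $B$.

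**Lemma 3.5.** *The following are equivalent:*

1. *Condition (b) holds.*
2. *$\mathcal K(\bar x,b)\cap N_B(b)=\{0\}$ for all $b\in B$ near $\bar y$.*
3. *$B$ and $B^*$ coincide near $\bar y$.*

*In this case there are $r\in(0,R]$ and $\beta>0$ such that*

$$f(x,y)\ge f(x,\pi(y))+\beta\|y-\pi(y)\|\qquad\forall x\in\mathbb B(\bar x,r),\ \forall y\in C\cap\mathbb B(\bar y,r). \tag{8}$$

*Proof.* 1.⇒2. For $d\in\mathcal K(\bar x,b)$, (7) and (b) give $d(b+td,B)=O(t^2)$. If also $d\in N_B(b)$, this distance equals $t\|d\|$. Hence $d=0$.

2.⇒3. We know that $B\subseteq B^*$. Let $y\in B^*$ be near $\bar y$, and put $b:=\pi(y)$. Then $d:=y-b\in V\cap N_B(b)$. The convex functions $f(\bar x,\cdot)$ and $g_i$ $(i\in I_+)$ have gradients at $\bar y$ which are orthogonal to $V$, so $\bar y$ minimizes them on $\bar y+V$. They take the same values at $b$, and therefore their gradients at $b$ are orthogonal to $V$ as well. For $i\in I(b)\setminus I_+$ we have $\langle\nabla g_i(b),d\rangle\le g_i(y)\le0$. Thus $d\in\mathcal K(\bar x,b)$, whence $y=b\in B$.

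3.⇒1. Let $y\in C$ be near $\bar y$, let $\tilde y$ be its projection onto $\bar y+V$, and put $\delta:=\|y-\tilde y\|$. By (3), $\psi(\bar x,y)\ge c\delta$ with $c>0$ independent of $y$. Also, $g_i(\tilde y)\le c'\delta$ for all $i$, where $c'$ is a local Lipschitz constant. By Lemma 2.3, we may fix $y^\circ\in\bar y+V$ and $\sigma>0$ with $g_i(y^\circ)\le-\sigma$ for $i\notin I_+$. With $s:=c'\delta/\sigma$, the point $(1-s)\tilde y+sy^\circ$ lies in $B^*$. Hence $d(y,B)=d(y,B^*)=O(\delta)$, which is (b).

Inequality (8) follows from (b) and (4), since $\|\pi(y)-\bar y\|\le\|y-\bar y\|$. □

A Hölder error bound does not lead to (b) directly, because a point of $G$ nearest to $(\bar x,y)$ may belong to another parameter. The following lemma overcomes this difficulty. Estimate (10) in its proof is of the type used to define nearly convex and subsmooth sets (see [1]).

**Lemma 3.6.** *Let (2) hold with $\gamma>1/2$. There is an open neighborhood $W$ of $\bar z$ such that every $z\in G\cap W$ has the following properties:*

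1. *If $z_k\to z$ in $G$, $\zeta_k\in\hat N_G(z_k)$ and $\zeta_k\to\zeta$, then $\zeta\in\hat N_G(z)$.*
2. *$\{0\}\times N_{S(x)}(y)\subseteq\hat N_G(z)$.*
3. *$\{0\}\times\mathcal K(z)\subseteq T_G(z)$.*

*In particular,*

$$\mathcal K(z)\cap N_{S(x)}(y)=\{0\}\qquad\forall z\in G\cap W. \tag{9}$$

*Proof.* Put $q:=2\gamma>1$. By (2) and (6) there are $c,\rho>0$ such that (2) holds on $\mathbb B(\bar z,3\rho)$ and

$$d((x,y'),G)\le c\|z-z'\|^q,\qquad d\big(\tfrac{z+z'}2,G\big)\le c\|z-z'\|^q$$

for all $z,z'\in G\cap\mathbb B(\bar z,3\rho)$. Fix $\theta\in(1/2,2^{-1/q})$ and decrease $\rho$ until $c(2\rho)^{q-1}\le\theta-1/2$. Let $W$ be the interior of $\mathbb B(\bar z,\rho)$.

Given $z,z'\in G\cap W$, put $z_0:=z'$ and let $z_{k+1}$ be a point of $G$ nearest to $(z+z_k)/2$. For $r_k:=\|z_k-z\|$, induction shows that $z_k\in\mathbb B(\bar z,3\rho)$ and $r_{k+1}\le r_k/2+cr_k^q\le\theta r_k$. The vectors $w_k:=2^k(z_k-z)$ thus satisfy

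$$\|w_{k+1}-w_k\|\le2^{k+1}c\,r_k^q\le2c\,(2\theta^q)^k\,r_0^q.$$

Since $2\theta^q<1$, they converge to some $w\in T_G(z)$ with $\|w-(z'-z)\|\le c'r_0^q$, where $c':=2c/(1-2\theta^q)$. It follows that

$$\langle\zeta,z'-z\rangle\le c'\|\zeta\|\|z'-z\|^q\qquad\forall z,z'\in G\cap W,\ \forall\zeta\in\hat N_G(z). \tag{10}$$

This inequality is preserved under limits of $(z,\zeta)$. Any $\zeta$ satisfying it for all $z'\in G\cap W$ belongs to $\hat N_G(z)$. This proves 1.

The estimate for $d((x,y'),G)$ shows that $(u,w)\in T_G(z)$ implies $(0,w)\in T_G(z)$. By polarity,

$$(\xi,\eta)\in\hat N_G(z)\ \Longrightarrow\ (0,\eta)\in\hat N_G(z)\qquad\forall z\in G\cap W. \tag{11}$$

Now let $\eta\in N_{S(x)}(y)$, and let $(x_k,y_k)$ minimize $k\|x'-x\|^2+\|y'-y-\eta\|^2$ over $z'\in G$. The minimal value is at most $\|\eta\|^2$. Therefore $x_k\to x$, the sequence $y_k$ is bounded, and each of its cluster points lies in $S(x)\cap\mathbb B(y+\eta,\|\eta\|)=\{y\}$. Hence $y_k\to y$. Optimality gives

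$$(k(x-x_k),\,y+\eta-y_k)\in\hat N_G(x_k,y_k).$$

From (11) and 1. we conclude that $(0,\eta)\in\hat N_G(z)$, which is 2.

For $d\in\mathcal K(z)$, (7) and (2) yield $d((x,y+td),G)=o(t)$. This is 3., and (9) follows from 2. and 3. □

**Proposition 3.7.** *Under (H1) and (H2), an error bound of order $\gamma>1/2$ at $\bar z$ implies VFCQ at $\bar z$.*

*Proof.* We verify the conditions of Theorem 3.2. Condition (b) follows from (9) and Lemma 3.5. In particular, (8) holds, and so

$$S(x)\cap\mathbb B(\bar y,r)\subseteq B\subseteq\bar y+V\qquad\forall x\in\mathbb B(\bar x,r). \tag{12}$$

In order to prove (a), we first claim that $P\nabla_yf(z)=0$ for all $z\in G$ near $\bar z$. For such $z$ and any $y'\in S(x)$, the segment from $y$ to $y'$ lies in $S(x)$. Thus $\langle\nabla_yf(z),y'-y\rangle=0$, and $y'-y\in V$ by (12). This shows that $\pm P\nabla_yf(z)\in N_{S(x)}(y)$.

Suppose that these vectors are nonzero along a sequence in $G$ converging to $\bar z$. After normalization, statements 1. and 2. of Lemma 3.6 give a unit vector $\eta\in V$ with $\pm(0,\eta)\in\hat N_G(\bar z)$. By statement 3., $\eta$ is orthogonal to $\mathcal K(\bar z)$. This is impossible, since $\mathcal K(\bar z)$ contains $V_-$, which spans $V$. The claim follows.

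Let $\rho\in(0,r]$ be small, let $(x,y')\in G$ with $\|x-\bar x\|\le\rho$ and $\|y'-\bar y\|\le\rho$, and let $b\in B_\rho:=B\cap\mathbb B(\bar y,\rho)$. The projection $y$ of $b$ onto $S(x)$ satisfies $\|y-\bar y\|\le3\rho$. Therefore $b-y\in V$ by (12), and $\langle\nabla_yf(x,y),b-y\rangle=0$ by the claim. As $b\in C$, we obtain $b-y\in\mathcal K(x,y)\cap N_{S(x)}(y)$, so that $b=y$ by (9).

Hence $S(x)\cap\mathbb B(\bar y,\rho)$ is either empty or equal to $B_\rho$ for each $x\in\mathbb B(\bar x,\rho)$. The second case occurs exactly for $x\in A$. This proves (a).

Assume now that (c) fails. Then there are $x_k\to\bar x$ with $t_k:=d(x_k,A)>0$ and $\psi(x_k,\bar y)=o(t_k)$. Let $a_k\in A$ be nearest to $x_k$. We may assume that $\xi_k:=(x_k-a_k)/t_k$ converges to a unit vector $\xi$. By (a), $(\xi_k,0)\in\hat N_G(a_k,\bar y)$, and Lemma 3.6 gives $(\xi,0)\in\hat N_G(\bar z)$.

For $b\in B_\rho$ we have $f(x_k,b)-f(x_k,\bar y)\ge-\psi(x_k,\bar y)$ and $f(a_k,b)=f(a_k,\bar y)$. Subtracting, dividing by $t_k$ and passing to the limit, we find

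$$\langle\nabla_xf(\bar x,b)-\nabla_xf(\bar z),\xi\rangle\ge0\qquad\forall b\in B_\rho.$$

Put $x^t:=\bar x+t\xi$. By Taylor's formula there is $c>0$ such that

$$f(x^t,y)-f(x^t,\bar y)\ge-ct^2$$

for all $y\in B_\rho$ and small $t>0$. By (8), this inequality extends to all $y\in C\cap\mathbb B(\bar y,\rho)$. We apply it to $y=\bar y+(\rho/R)(w-\bar y)$ with $w\in S(x^t)\subseteq\mathbb B(\bar y,R)$. Convexity then yields

$$-ct^2\le\frac\rho R\big(f(x^t,w)-f(x^t,\bar y)\big)=-\frac\rho R\,\psi(x^t,\bar y).$$

Now (2) gives $d((x^t,\bar y),G)=O(t^{2\gamma})=o(t)$. Thus the nonzero vector $(\xi,0)$ is both tangent and normal to $G$ at $\bar z$, a contradiction. □

### 3.3 Comparison with partial calmness and calmness of the perturbation mapping

We can now prove the main result. Its last condition involves neither $\varphi$ nor $S$. Two arguments in the proof are borrowed. The passage from VFCQ to calmness of $M$ is that of [6, Prop. 3.11], with Lemma 3.4 replacing compactness of $C$. That an error bound makes the solution set of smooth equations a manifold is known from [2].

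**Theorem 3.8.** *Assume (H1) and (H2), and fix $\nu\in(0,1)$. The following statements are equivalent:*

*(i) VFCQ holds at $\bar z$.*

*(ii) An error bound of some order $\gamma>1/2$ holds at $\bar z$.*

*(iii) Problem (1) is partially calm at $\bar z$ for every $F$ with locally $\nu$-Hölder continuous gradient for which $\bar z$ is the unique global solution.*

*(iv) $M$ is calm at $(0,\bar z)$, and conditions (a) and (b) of Theorem 3.2 hold.*

*(v) The data satisfy the following three conditions:*

- *(V1) Near $\bar x$, the set $A^*$ is a $C^1$ submanifold of dimension $n-\operatorname{rank}PH$.*
- *(V2) For all $(x,y)\in A^*\times B^*$ near $\bar z$, one has $f(x,y)=f(x,\bar y)$ and $g_i(y)=0$ $(i\in I_+)$.*
- *(V3) $H^Td=0$ for some $d\in V_-$.*

*If they hold, then $G$ coincides with $A^*\times B^*$ near $\bar z$.*

*Proof.* (i)⇒(iii). By [6, Prop. 3.10], VFCQ at a local solution implies partial calmness there for any locally Lipschitz $F$.

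(iii)⇒(ii). Suppose that there is no error bound of order $1/(1+\nu)>1/2$. Then there are $z_k\to\bar z$ in $\mathbb R^n\times C$ with $d_k:=d(z_k,G)>0$ and $\psi(z_k)=o(d_k^{1+\nu})$. We may assume that $\|z_{k+1}-\bar z\|<\|z_k-\bar z\|/3$. As $d_k\le\|z_k-\bar z\|$, the balls $\mathbb B(z_k,d_k/2)$ are pairwise disjoint. They are also disjoint from $G$.

Choose a smooth function $\chi$ supported in $\mathbb B(0,1/2)$ with $\chi(0)=1$. Choose a smooth function $\vartheta\ge0$ whose zero set is the closed set $\{\bar z,z_1,z_2,\dots\}$, which is possible by Whitney's theorem. Put

$$F(z):=\vartheta(z)-\sum_kd_k^{1+\nu}\,\chi\Big(\frac{z-z_k}{d_k}\Big).$$

The series converges uniformly together with its gradient. The gradients of its terms have a common $\nu$-Hölder constant and disjoint supports, so $\nabla F$ is locally $\nu$-Hölder continuous. On $G$ we have $F=\vartheta$. Hence $\bar z$ is the unique global solution, with $F(\bar z)=0$. However, for each $L>0$,

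$$F(z_k)+L\psi(z_k)=-d_k^{1+\nu}+o(d_k^{1+\nu})<0$$

for large $k$. This contradicts (iii).

(ii)⇒(i) is Proposition 3.7.

(i)⇒(iv). Conditions (a) and (b) come from Theorem 3.2. If $z\in M(v)$ is near $\bar z$, then $y$ minimizes $f(x,\cdot)-\langle v,\cdot\rangle$ on $C$. Comparison with a point of $S(x)\subseteq\mathbb B(\bar y,R)$ gives $\psi(z)\le2R\|v\|$. Thus VFCQ implies calmness of $M$.

(iv)⇒(v). By Lemma 3.5, $B$ and $B^*$ coincide near $\bar y$. By (5) and calmness,

$$d(x,A)\le\kappa\|v\|\qquad\text{if }(x,\bar y)\in M(v),\ x\text{ is near }\bar x\text{ and }v\text{ is small}. \tag{13}$$

In particular, Lemma 2.3 yields $d(x,A)\le\kappa\|e(x)\|$ near $\bar x$, so $A^*\subseteq A$ there. Conversely, let $a\in A$ be near $\bar x$. By (a), $f(a,\cdot)$ is constant on a neighborhood of $\bar y$ in the convex set $B^*$, whose affine hull is $\bar y+V$. Hence $e(a)=0$. This shows that $G$ coincides with $A^*\times B^*$ near $\bar z$. Together with statement 2. of Lemma 2.3, it also proves (V2).

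Let $\Pi$ be the orthogonal projector onto the range of $PH$. By the implicit function theorem, $\mathcal M:=\{x\mid\Pi e(x)=0\}\supseteq A^*$ is, near $\bar x$, a $C^1$ manifold of dimension $n-\operatorname{rank}PH$. The $C^1$ mapping $(\mathrm{Id}-\Pi)e$ has zero derivative at $\bar x$. If $x\in\mathcal M$ is near $\bar x$ and $a\in A$ is nearest to $x$, we therefore have

$$\|x-a\|\le\kappa\|e(x)\|=\kappa\|(\mathrm{Id}-\Pi)(e(x)-e(a))\|\le\tfrac12\|x-a\|.$$

So $x=a$, and (V1) follows.

If (V3) fails, Motzkin's theorem provides $u$ and $\mu$, with $(\mu_i)_{i\in I_0}$ nonnegative and nonzero, such that

$$Hu+\sum_{i\in I(\bar y)}\mu_i\nabla g_i(\bar y)=0. \tag{14}$$

For small $t>0$ we have $\bar\lambda_i+t\mu_i\ge0$ for $i\in I(\bar y)$, and

$$\nabla_yf(\bar x+tu,\bar y)+\sum_{i\in I(\bar y)}(\bar\lambda_i+t\mu_i)\nabla g_i(\bar y)=o(t).$$

By (13), $d(\bar x+tu,A)=o(t)$. Since $e$ vanishes on $A$ near $\bar x$, it follows that $PHu=0$. Multiplying (14) by any $d\in V_-$, we get $\sum_{i\in I_0}\mu_i\langle\nabla g_i(\bar y),d\rangle=0$. But this sum is negative, so (V3) must hold.

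(v)⇒(i). Condition (V2) at $x=\bar x$ shows that $B$ and $B^*$ coincide near $\bar y$, so (8) is available. By statement 3. of Lemma 2.3, $A^*\subseteq A$ near $\bar x$. Hence $A^*\times B\subseteq G$ near $\bar z$ by (V2). We claim that, for some $\alpha>0$,

$$\psi(x,b)\ge\alpha\,d(x,A^*)\qquad\text{for all }(x,b)\in\mathbb R^n\times B\text{ near }\bar z. \tag{15}$$

Otherwise there are $x_k\to\bar x$ and $b_k\to\bar y$ in $B$ with $t_k:=d(x_k,A^*)>0$ and $\psi(x_k,b_k)=o(t_k)$. Let $a_k\in A^*$ be nearest to $x_k$, and assume that $(x_k-a_k)/t_k\to\xi$. By (V1), the unit vector $\xi$ is orthogonal to the tangent space of $A^*$ at $\bar x$. This space is contained in $\ker PH$ and has the same dimension, so $PH\xi\ne0$.

With $d$ from (V3) and small $s>0$, the vector $w:=d-sPH\xi$ lies in $V_-$ and satisfies $\langle H\xi,w\rangle=-s\|PH\xi\|^2<0$. We may therefore fix $\tau>0$ so small that $b:=\bar y+\tau w$ belongs to $B$, that (V2) applies to it, and that

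$$\delta:=\langle\nabla_xf(\bar z)-\nabla_xf(\bar x,b),\xi\rangle=-\tau\langle H\xi,w\rangle+o(\tau)>0.$$

Since $f(a_k,b_k)=f(a_k,b)$ by (V2), we arrive at the contradiction

$$\psi(x_k,b_k)\ge[f(x_k,b_k)-f(a_k,b_k)]-[f(x_k,b)-f(a_k,b)]=(\delta+o(1))\,t_k.$$

This proves (15). For $z\in\mathbb R^n\times C$ near $\bar z$, (8) and (15) now give

$$\psi(z)\ge\alpha\,d(x,A^*)+\beta\,d(y,B)\ge\min\{\alpha,\beta\}\,d(z,G).\qquad\square$$

**Corollary 3.9.** *Assume (H1) and (H2).*

1. *Suppose that the Hessian of $f(\bar x,\cdot)+\sum_i\lambda_ig_i$ at $\bar y$ is positive in one direction of $V$, for some $\lambda\in\Lambda$. Then statements (i)–(v) of Theorem 3.8 fail.*
2. *If $S(\bar x)=\{\bar y\}$, then (i)–(v) hold if and only if $V=\{0\}$. For linearly independent active gradients, this means that exactly $m$ multipliers are positive.*
3. *If VFCQ holds at every point of $\{\bar x\}\times S(\bar x)$, then $S(x)=S(\bar x)$ for all $x$ near $\bar x$.*

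*Proof.* Under (V2), the function in 1. is constant on $B^*$ near $\bar y$. By statement 1. of Lemma 2.3 and continuity, the quadratic form of its Hessian at $\bar y$ then vanishes on $V$. This proves 1.

In 2., VFCQ implies that $\{\bar y\}$ coincides near $\bar y$ with $B^*$, which has dimension $\dim V$. Conversely, if $V=\{0\}$, then $A^*=\mathbb R^n$, $B^*=\{\bar y\}$ and $V_-=\{0\}$, so (v) holds.

For 3., we use (a) and compactness to cover $S(\bar x)$ by finitely many open sets $Y_j$ such that, for $x$ near $\bar x$, each $S(x)\cap Y_j$ is empty or equal to $S(\bar x)\cap Y_j$. By Lemma 3.4 and closedness of $G$, we have $\emptyset\ne S(x)\subseteq\bigcup_jY_j$ for $x$ near $\bar x$. Thus $S(x)$ is a nonempty, closed and relatively open subset of the connected set $S(\bar x)$. □

The assumptions of [6, Th. 3.12] imply (H1), $S(\bar x)=\{\bar y\}$ and $V\ne\{0\}$. The failure of VFCQ asserted there is thus contained in each of statements 1. and 2. Neither statement needs linear independence or $\nabla_yf(\bar z)\ne0$, and the first one allows nonunique solutions.

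### 3.4 Moving constraints

The necessity part of Theorem 3.2 uses only that, near $\bar z$, the function $f-\varphi$ is nonnegative on a product set and has $G$ as its zero set. It therefore survives a change of the lower level variable.

Consider feasible sets $C(x):=\{y\mid g_i(x,y)\le0\ (i=1,\dots,p)\}$, where $f$ and the $g_i$ are continuously differentiable but not necessarily convex. Let $\Omega=\mathbb R^n$. Define $\varphi$, $S$ and $G$ accordingly, and require (2) for $z\in\operatorname{gr}C$.

**Corollary 3.10.** *Let the active gradients $\nabla_yg_i(\bar z)$ be linearly independent, and let $\lambda$ be the multiplier at $\bar z\in G$. If VFCQ holds at $\bar z$, then there is a set $A\subseteq\mathbb R^n$ such that $G$ coincides near $\bar z$ with*

$$\{(x,y)\in\operatorname{gr}C\mid x\in A,\ g_i(x,y)=0\text{ whenever }\lambda_i>0\}.$$

*In particular, if $\bar y$ is isolated in $S(\bar x)$, then exactly $m$ multipliers are positive.*

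*Proof.* Let $I$ be the active index set, and let the rows of a matrix $J$ complete the active gradients to a basis. With $w:=((g_i(x,y))_{i\in I},J(y-\bar y))$, the mapping $(x,y)\mapsto(x,w)$ is a local $C^1$ diffeomorphism. It preserves VFCQ and transforms $\operatorname{gr}C$ locally into $\mathbb R^n\times D$, where $D:=\{w\mid w_i\le0\ (i\in I)\}$. Hence (a) and (b) hold in the new coordinates, in which $\nabla_wf(\bar x,0)=(-\lambda_I,0)$.

It remains to show that $B$ coincides near $0$ with $D_0:=\{w\in D\mid w_i=0\text{ whenever }\lambda_i>0\}$. If $w\in D$ is near $0$ with $w_i<0$ and $\lambda_i>0$, then increasing $w_i$ decreases $f$. Thus $B\subseteq D_0$ locally. For $w\in D_0$ near $0$ and a nearest point $b\in B$, the vector $w-b$ is orthogonal to $\nabla_wf(\bar x,0)$. Therefore $\psi(\bar x,w)=o(\|w-b\|)$ as $w\to0$, and (b) forces $w=b$ for small $w$. □

## 4 A discrete obstacle problem and some counterexamples

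The lower level problem of the obstacle control problem in [6, Sect. 4] is

$$\min\{\langle y,Qy\rangle-\langle Ex,y\rangle\mid y\in\mathbb R^m_+\},$$

with $Q$ symmetric and positive definite. It satisfies (H1) and (H2), and its solution is unique. By strong convexity, an error bound of order $1/2$ holds at every point of $G$.

**Proposition 4.1.** *In the obstacle problem, VFCQ holds at $\bar z\in G$ if and only if all components of $E\bar x$ are negative. At every other point of $G$, the best order of an error bound is exactly $1/2$.*

*Proof.* The active gradients are linearly independent, and the multiplier is $2Q\bar y-E\bar x$. All its components are positive if and only if $\bar y=0$ and $E\bar x<0$. Moreover, $E\bar x<0$ implies $\bar y=0$. Corollary 3.9 now applies. □

If the control does not act on the whole domain, so that $E$ has a zero row, the best order is therefore $1/2$ everywhere.

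The remaining examples test the assumptions of our results. In all of them $\Omega=\mathbb R$ and $\bar z=0$.

**Example 4.2.** The conditions in Theorem 3.2 are independent.

- For $f=xy$ and $C=[0,1]$, we have $A=[0,\infty)$ and $B=[0,1]$, and only (a) fails.
- For $f=y^2$ and $C=[-1,1]$, only (b) fails.
- For $f=x^2y$ and $C=[-1,1]$, we have $A=\{0\}$ and $\psi(x,0)=x^2$, and only (c) fails.

In the first two cases $M$ is polyhedral and hence calm, so the three conditions in (iv) are independent as well. Finally, $f=|y-x|$ with $C=\mathbb R$ satisfies VFCQ but not (a). Continuous differentiability thus cannot be replaced by Lipschitz continuity.

**Example 4.3.** For $f=|y|^k$ with real $k\ge2$ and $C=[-1,1]$, the best order is $1/k$. Hence all values in $(0,1/2]$ occur under (H1) and (H2). Best orders strictly between $1/2$ and $1$ appear if we give up any one of the following assumptions.

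*Slater point.* Let $f=y_2$ and $C=\{y\in\mathbb R^2\mid y_2\ge|y_1|^{3/2}\}$. Write $C$ as an intersection of half-planes $\langle a_j,y\rangle\le b_j$ $(j\in\mathbb N)$ with $\|a_j\|=1$ and $b_j\ge0$. Then $C$ is described by the single convex $C^2$ constraint

$$\sum_j2^{-j}\max\{0,\langle a_j,y\rangle-b_j\}^3\le0.$$

Here $G=\mathbb R\times\{0\}$, and the best order is $2/3$.

*Boundedness of $S(\bar x)$.* Let $C=\mathbb R$ and $f=x^2y+|x|^{5/2}y^2$. Then $\varphi(x)=-|x|^{3/2}/4$, and $G$ coincides with $\{0\}\times\mathbb R$ near the origin. The best order is $2/3$.

*Convexity in $y$.* Let $C=[0,2]$ and $f=y\,[(y-1)^4-x(y-1)]$. For small $x\ne0$, the minimum is attained near $y=1$, and $-\varphi(x)$ is of exact order $|x|^{4/3}$. The origin is isolated in $G$, and nearby $\psi$ is comparable to $y+|x|^{4/3}$. The best order is $3/4$.

**Example 4.4.** In Corollary 3.10, linear independence cannot be replaced by convexity and a Slater point. Consider

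$$\min\{y_2\mid y_2\ge x,\ y_2\ge-x,\ y_2\ge y_1^2\}.$$

Here $\varphi(x)=|x|$. Given a feasible pair $(x,y)$, choose $x'$ with $|x'|=y_2$ and $xx'\ge0$. Then $(x',y)\in G$ and $|x-x'|=\psi(x,y)$, so VFCQ holds everywhere. Yet $S(0)=\{0\}$, while all feasible points $(t,t^2)$ at $x=0$ satisfy the first two constraints only inactively for $t\neq 0$ and have gap $t^2$. Thus (b) fails, and the active gradients at the origin span only a line in $\mathbb R^2$.

## 5 Conclusions

For a fixed closed feasible set and a continuously differentiable lower level objective, VFCQ can hold only if the upper level decision has no local influence on the position of the lower level solutions (Th. 3.2). In the convex setting (H1), (H2), passing to Hölder error bounds gains nothing until the order drops to $1/2$, and VFCQ amounts to calmness of the perturbation mapping plus two further independent conditions (Th. 3.8). This gives an exact form to the observation of [6] that the value function approach is the more restrictive one.

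Partial calmness for one particular objective $F$ may still hold when VFCQ fails, and we have not characterized it. For moving constraints we have obtained only a necessary condition, under linear independence. Example 4.4 shows that the general case behaves differently.

## References

[1] D. Aussel, A. Daniilidis and L. Thibault, *Subsmooth sets: functional characterizations and related concepts*, Trans. Amer. Math. Soc. 357 (2005), pp. 1275–1301.

[2] R. Behling and A. Iusem, *The effect of calmness on the solution set of systems of nonlinear equations*, Math. Program. 137 (2013), pp. 155–165.

[3] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] J.V. Burke and S. Deng, *Weak sharp minima revisited, Part III: error bounds for differentiable convex inclusions*, Math. Program. 116 (2009), pp. 37–56.

[5] J.V. Burke and M.C. Ferris, *Weak sharp minima in mathematical programming*, SIAM J. Control Optim. 31 (1993), pp. 1340–1359.

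[6] R. Henrion and T. Surowiec, *On calmness conditions in convex bilevel programming*, Appl. Anal. 90 (2011), pp. 951–970. Statement numbers refer to WIAS Preprint No. 1508, Berlin, 2010.

[7] E.M. Kalmoun, *On local minimizers of the gap penalty for generalized bilevel programs*, arXiv:2612.32369, 2026.

[8] R. Ke, W. Yao, J.J. Ye and J. Zhang, *Generic property of the partial calmness condition for bilevel programming problems*, SIAM J. Optim. 32 (2022), pp. 604–634.

[9] L. Lafhim and A. Zemkoho, *Extension of the value function reformulation to multiobjective bilevel optimization*, arXiv:2111.07522, 2021.

[10] W. Li, *Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities*, SIAM J. Optim. 7 (1997), pp. 966–978.

[11] P. Marcotte and D.L. Zhu, *Exact and inexact penalty methods for the generalized bilevel programming problem*, Math. Program. 74 (1996), pp. 141–157.

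[12] P. Mehlitz and L.I. Minchenko, *R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization*, arXiv:2005.06768, 2020.

[13] P. Mehlitz, L.I. Minchenko and A.B. Zemkoho, *A note on partial calmness for bilevel optimization problems with linearly structured lower level*, Optim. Lett. 15 (2021), pp. 1277–1291.

[14] J.J. Ye, *New uniform parametric error bounds*, J. Optim. Theory Appl. 98 (1998), pp. 197–219.

[15] J.J. Ye and D.L. Zhu, *Optimality conditions for bilevel programming problems*, Optimization 33 (1995), pp. 9–27.

[16] J.J. Ye, D.L. Zhu and Q.J. Zhu, *Exact penalization and necessary optimality conditions for generalized bilevel programming problems*, SIAM J. Optim. 7 (1997), pp. 481–507.
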